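# A Direct Proof of the Sequential Conditional Mutual Information Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Futami and Fujisawa showed that the generalization gap of a sequential learner is bounded in terms of its sequential conditional mutual information (SCMI). Their proof passes through a symmetrization calculation, the Donsker–Varadhan formula, an exponential-moment estimate, an optimization, and the data-processing inequality. We replace these steps by one independence observation and Jensen's inequality. The proof is self-contained, needs no additional hypothesis, and halves the original bound. The resulting constant is optimal. The same observation gives their Bernstein-type theorem without its boundedness assumption, and their active-learning and bandit theorems with smaller constants.

## 1 Introduction

Information-theoretic bounds relate generalization to what the output of an algorithm reveals about its data [1, 2]. In the supersample approach [3], a fair bit chooses one of two candidates for training, and the other serves as a test point. The complexity measure is the conditional mutual information (CMI) between this bit and the output, or between the bit and a single loss value [4].

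Futami and Fujisawa [5] extended this approach to data whose law depends on the learner's past. Their main result [5, Theorem 2] is

$$
|\mathrm{Err}_n^{\rm seq}|
\le \frac2n\sum_{t=1}^n\sqrt{2I(L_t^+;U_t\mid G_{t-1})}
\le 2\sqrt{\frac2n\sum_{t=1}^n I(W_t;U_t\mid G_{t-1})}.
\tag{1}
$$

Here $U_t$ is the selector at round $t$, $W_t$ is the updated state, $L_t^+$ is its loss on the first candidate, and $G_{t-1}$ consists of the history and both candidates.

The original proof first matches the four combinations of an update coordinate and an evaluation coordinate. It then introduces an independent copy of the selector, applies the conditional Donsker–Varadhan formula, bounds an exponential moment, and optimizes a parameter. The second inequality uses data processing. For bandits, the symmetrization is repeated, and further lemmas transfer a second-moment bound from the holdout coordinate to a fixed coordinate.

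We work instead with the posterior mean $M_t$ of the sign $2U_t-1$, given $G_{t-1}$ and $L_t^+$. Both sides of the desired inequality are explicit in $M_t$. The gap at round $t$ is $\mathbb E[M_t(2L_t^+-1)]$, and the information term is $\mathbb E[\phi(M_t)]$ for an even convex function $\phi$. Since $|2L_t^+-1|\le1$, Jensen's inequality compares them. This gives Theorem 1, which is (1) without the leading factors of $2$. No information inequality is quoted in its proof.

Section 3 also gives the Bernstein-type bound and shows that Theorem 1 is sharp. Sections 4 and 5 treat active learning and bandits. The complete proof of the main theorem consists of Eqs. (2) and (3) and Appendices A.1 and A.2.

## 2 Preliminaries

Logarithms are natural, $0\log0=0$, and all spaces are standard Borel. For $m\in[-1,1]$, define

$$
\phi(m)=\tfrac12(1+m)\log(1+m)+\tfrac12(1-m)\log(1-m).
$$

This function is even and continuous, with $\phi(0)=\phi'(0)=0$ and $\phi''(m)=1/(1-m^2)\ge1$ on $(-1,1)$. Hence

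$$
\phi\text{ is convex},\qquad \phi(m)\text{ increases with }|m|,\qquad \phi(m)\ge m^2/2.
\tag{2}
$$

Let $U$ be uniform on $\{0,1\}$ given $G$. For any random element $V$, put $M=\mathbb E[2U-1\mid G,V]$. Given $G$, the joint law of $(V,U)$ has density $2\Pr(U=u\mid G,V)=1+(2u-1)M$ with respect to the product of its marginals. By definition, CMI is the mean of $x\log x$ at this density under the product law. Averaging over the two values of $u$ gives

$$
I(V;U\mid G)=\mathbb E[\phi(M)].
\tag{3}
$$

## 3 General SCMI Bounds by Convexity

### 3.1 SCMI setting

We use the setting of [5]. Round $t$ involves a history $H_{t-1}$, a row $\widetilde Z_t=(Z_{t,0},Z_{t,1})$ with conditional law $P_t(\cdot\mid H_{t-1})$, a selector $U_t\in\{0,1\}$, and a state $W_t$. Write

$$
G_{t-1}=(H_{t-1},\widetilde Z_t),\qquad Z_t=Z_{t,U_t},\qquad Z_t'=Z_{t,1-U_t},\qquad \varepsilon_t=2U_t-1.
$$

The following hypotheses hold almost surely at each round.

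- **(A1) Fair selector.** $\Pr(U_t=1\mid G_{t-1})=1/2$.
- **(A2) Selected feedback.** $\mathrm{Law}(W_t\mid G_{t-1},U_t)=\kappa_t(\cdot\mid H_{t-1},Z_t)$ for a probability kernel $\kappa_t$.
- **(A3) Exchangeable row.** $P_t(\cdot\mid H_{t-1})$ is invariant under $(z_0,z_1)\mapsto(z_1,z_0)$.

For a measurable real-valued score $f_t$, the training, holdout and coordinate-$0$ values are

$$
L_t=f_t(H_{t-1},W_t,Z_t),\qquad L_t'=f_t(H_{t-1},W_t,Z_t'),\qquad L_t^+=f_t(H_{t-1},W_t,Z_{t,0}).
$$

Set

$$
d_t=\mathbb E[L_t'-L_t],\qquad
\mathrm{Err}_n^{\rm seq}=\frac1n\sum_{t=1}^n d_t,\qquad
M_t=\mathbb E[\varepsilon_t\mid G_{t-1},L_t^+].
$$

Eq. (1) concerns the score $f_t(H_{t-1},w,z)=Q_t\ell(w,z)$, where the loss $\ell$ and the $H_{t-1}$-measurable weight $Q_t$ take values in $[0,1]$. The results of this section use no relation between different rounds.

### 3.2 Generalization bounds under SCMI

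The three hypotheses enter through the following observation. Once the two candidates are listed as selected and unselected, their original positions are independent of the round's outcome.

**Lemma 1.** *Under (A1)–(A3), $U_t$ is independent of $(H_{t-1},Z_t,Z_t',W_t)$. Consequently, for every measurable $g$ such that $g(L_t^+)$ is integrable,*

$$
\mathbb E[g(L_t')]=\mathbb E[(1+M_t)\,g(L_t^+)],\qquad
\mathbb E[g(L_t)]=\mathbb E[(1-M_t)\,g(L_t^+)].
\tag{4}
$$

Taking $g(x)=x$, subtracting, and applying Jensen's inequality leads to the main theorem.

**Theorem 1 (General SCMI bound).** *Assume (A1)–(A3) and $0\le f_t\le1$. Then, for each $t$,*

$$
\tfrac12d_t^2\le\phi(d_t)\le I(L_t^+;U_t\mid G_{t-1})\le I(W_t;U_t\mid G_{t-1}).
\tag{5}
$$

*In particular,*

$$
|\mathrm{Err}_n^{\rm seq}|
\le \frac1n\sum_{t=1}^n\sqrt{2I(L_t^+;U_t\mid G_{t-1})}
\le \sqrt{\frac2n\sum_{t=1}^n I(W_t;U_t\mid G_{t-1})}.
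\tag{6}
$$

Eq. (6) implies both inequalities in (1).

For fast rates, fix a comparator $w^\star$ and take the excess score $f_t(H_{t-1},w,z)=Q_t(\ell(w,z)-\ell(w^\star,z))$. Then $L_t^+$ is the variable called $e_{t,0}(w^\star)$ in [5]. For this or any other score, write

$$
R_n^{\rm ho}=\frac1n\sum_{t=1}^n\mathbb E[L_t'],\qquad
R_n^{\rm tr}=\frac1n\sum_{t=1}^n\mathbb E[L_t].
$$

**Theorem 2 (Bernstein-type SCMI bound).** *Assume (A1)–(A3). Suppose that each $L_t^+$ is square integrable and that $\frac1n\sum_t\mathbb E[(L_t^+)^2]\le BR_n^{\rm ho}$ for some $B>0$. Then, for every $\lambda>0$,*

$$
(1-B\lambda)R_n^{\rm ho}\le R_n^{\rm tr}+\frac{2}{\lambda n}\sum_{t=1}^n I(L_t^+;U_t\mid G_{t-1}).
\tag{7}
$$

Theorem 3 of [5] also assumes that the excess loss is bounded in absolute value by $b$ and that $\lambda<3/b$. Its left side has the smaller coefficient $1-B\lambda/(1-\lambda b/3)$. It therefore follows from (7), because the second-moment condition forces $R_n^{\rm ho}\ge0$.

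### 3.3 Application: Online learning and sharpness

In online learning, $Q_t=1$ and $H_t=(H_{t-1},Z_t,W_t)$, and Theorems 1 and 2 apply directly. This case already shows that Theorem 1 is sharp.

**Proposition 1.** *For every $n\ge1$ and $\delta\in[0,1]$, there is an online problem with zero–one loss that satisfies (A1)–(A3) and has, at every round,*

$$
d_t=\delta,\qquad I(L_t^+;U_t\mid G_{t-1})=I(W_t;U_t\mid G_{t-1})=\phi(\delta).
$$

Thus the last two inequalities in (5) are attained for every nonnegative gap. Since $\sqrt{2\phi(\delta)}/\delta\to1$ as $\delta\downarrow0$, neither upper bound in (6) can be multiplied by a constant smaller than one.

## 4 Application: Importance-weighted active learning

In the streaming model of [5, Section 4], an observation is a triple $(x,y,v)$ with law $\nu=\mathcal D\otimes\mathrm{Unif}[0,1]$, where $\mathcal D$ is the law of a feature–label pair. At round $t$, the learner sees the label only if $v\le p_t(x)$. The query probability $p_t(x)\in[p_{\min},1]$, with $p_{\min}>0$, is determined by $x$ and $H_{t-1}$.

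Given $H_{t-1}$, the row consists of two independent draws from $\nu$, and the selector satisfies (A1). The state and history are updated from the selected feedback. As in [5, Appendix G.2], each round is generated from the current history and fresh randomness.

For a loss $\ell$ with values in $[0,1]$ and the final predictor $W_n$, define

$$
R(w)=\int\ell(w,(x,y))\,\mathcal D(dx,dy),\qquad
F_t(x,y,v)=\frac{\mathbf 1\{v\le p_t(x)\}}{p_t(x)}\,\ell(W_n,(x,y)).
$$

The importance-weighted training risk is $L_n^{\rm IW}=\frac1n\sum_t\mathbb E[F_t(Z_t)]$.

**Theorem 3.** *In this setting,*

$$
\bigl|\mathbb E[R(W_n)]-L_n^{\rm IW}\bigr|
\le\frac1{p_{\min}n}\sum_{t=1}^n\sqrt{2I(F_t(Z_{t,0});U_t\mid G_{t-1})}.
$$

This is half the bound in [5, Theorem 4]. It is a special case of Theorem 1, because $W_n$ satisfies (A2) at every round.

## 5 Application: Bandits with smoothed exponential weights

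We follow [5, Section 5]. There are $K\ge2$ arms with rewards in $[0,1]$, means $r(a)$, and a unique best arm $a^\star$. Put $\Delta(a)=r(a^\star)-r(a)$ and $\Delta_{\min}=\min_{a\ne a^\star}\Delta(a)$. For a distribution $\rho$ on the arms, put $\Delta(\rho)=\sum_a\rho(a)\Delta(a)$.

Let $(\alpha_s)$ be a deterministic nonincreasing sequence in $(0,1/K]$. Before round $s$, the learner chooses a policy with $\pi_s(a)\ge\alpha_s$ for all $a$. Given $(H_{s-1},\pi_s)$, the row $\widetilde Z_s$ consists of two independent arm–reward pairs drawn under $\pi_s$. The selector is fair given $G_{s-1}=(H_{s-1},\pi_s,\widetilde Z_s)$. The learner observes $Z_s=(A_s,R_s)$ and records $H_s=(H_{s-1},\pi_s,Z_s)$. Later rounds use only $H_s$ and fresh randomness.

For deterministic $\gamma_t>0$, define

$$
\widehat r_t(a)=\frac1t\sum_{s=1}^t\frac{\mathbf 1\{A_s=a\}R_s}{\pi_s(a)},\qquad
\rho_t(a)\propto e^{\gamma_t\widehat r_t(a)},\qquad
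\widetilde\rho_t(a)=(1-K\alpha_{t+1})\rho_t(a)+\alpha_{t+1}.
$$

Draw an auxiliary arm $\bar A_t$ from $\rho_t$ with an independent seed. The estimate of $\Delta(a)$ from feedback $(a',y)$, and the associated information sum, are

$$
g_s(a;(a',y))=\frac{y\,(\mathbf 1\{a'=a^\star\}-\mathbf 1\{a'=a\})}{\pi_s(a')},\qquad
\mathcal I_t=\sum_{s=1}^t I\bigl(g_s(\bar A_t;Z_{s,0});U_s\mid G_{s-1}\bigr).
$$

**Theorem 4 (Regret bound).** *For every $t\ge1$,*

$$
\mathbb E[\Delta(\widetilde\rho_t)]\le K\alpha_{t+1}+\frac{2\log K}{\gamma_t}+\frac{21\,\mathcal I_t}{t\alpha_t\Delta_{\min}},
\qquad \mathcal I_t\le\log K.
\tag{8}
$$

*For any $c\ge21$, the choices $\alpha_t=\min\{1/K,\sqrt{c\log K/(Kt\Delta_{\min})}\}$ and $\gamma_t=2\log K/(K\alpha_t)$ give*

$$
\sum_{t=1}^T\mathbb E[\Delta(\widetilde\rho_t)]\le6\sqrt{\frac{cKT\log K}{\Delta_{\min}}}.
\tag{9}
$$

Theorem 5 of [5] has $52$ in place of $21$ and uses the tuning $c=52$. The difficulty there is that a second-moment bound is available only for the holdout estimate. Eq. (4) with $g(x)=x^2$ expresses that moment exactly in terms of the posterior mean. Completing one square then replaces the four lemmas of [5, Appendix H.4].

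## 6 Related Work

The sequential framework and the four theorems reproved here are due to Futami and Fujisawa [5]. We know of no other proof of (1) in the literature. Their argument extends the batch single-loss bound of Wang and Mao [4], which has the same leading factor of $2$. Lemma 1 expresses the row-swap symmetry of those papers as an independence statement. In the bandit proof we keep the regret decomposition, auxiliary arm, holdout variance estimate and telescoping idea of [5], which builds on Seldin et al. [6].

The analytic facts behind our proof are classical. The inequality $\phi(d_t)\le I(L_t^+;U_t\mid G_{t-1})$ is the binary Fano inequality for the rule that guesses $U_t=1$ with probability $L_t^+$. Haghifam et al. [7], among others, apply Fano's inequality to individual selectors. The closest batch result is that of Dong et al. [8], who control a binary Jensen–Shannon divergence between the training and population risks. That divergence dominates $\phi$ of the gap, so we claim no novelty for the improved constant in the batch case. Other batch proofs avoid exponential moments by using total variation and Pinsker's inequality [9] or Hölder's inequality [10]. Our proof needs no intermediate divergence and obtains both inequalities of (6) from one convexity chain.

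The estimate $\mathbb E[M^2]\le2I(V;U\mid G)$, used for Theorems 2 and 4, is a form of Topsøe's comparison between triangular discrimination and Jensen–Shannon divergence [11]. Combining triangular discrimination with Cauchy–Schwarz is an established route to first- and second-order regret bounds [12, 13]. For batch loss differences, second-moment CMI bounds appear in [14] and [15]. The "fair-bit inequality" recalled by Yueksel [15] is the unconditional, optimized form of the one-round step in Theorem 2.

## 7 Conclusion and Limitations

The SCMI bound follows from the independence in Lemma 1 and the convexity of $\phi$. This proof gives the optimal constant, and the same lemma covers the Bernstein, active-learning and bandit theorems. As in [5], all bounds are in expectation, and the bandit tuning requires $\Delta_{\min}$. We do not claim that the constant $21$ is optimal. We have not revisited the supplementary results of [5], such as its Littlestone-dimension and shifted-Rademacher bounds.

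## References

[1] D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.

[2] A. Xu and M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*, 2017.

[3] T. Steinke and L. Zakynthinou. Reasoning about generalization via conditional mutual information. *COLT*, 2020.

[4] Z. Wang and Y. Mao. Tighter information-theoretic generalization bounds from supersamples. *ICML*, 2023. arXiv:2302.02432.

[5] F. Futami and M. Fujisawa. Information-theoretic generalization bounds for sequential decision making. arXiv:2605.12190, 2026.

[6] Y. Seldin, N. Cesa-Bianchi, P. Auer, F. Laviolette, and J. Shawe-Taylor. PAC-Bayes-Bernstein inequality for martingales and its application to multiarmed bandits. *JMLR Workshop and Conference Proceedings* 26, 2012.

[7] M. Haghifam, B. Rodríguez-Gálvez, R. Thobaben, M. Skoglund, D. M. Roy, and G. K. Dziugaite. Limitations of information-theoretic generalization bounds for gradient descent methods in stochastic convex optimization. *ALT*, 2023. arXiv:2212.13556.

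[8] Y. Dong, H. Guo, T. Gong, W. Wen, and C. Li. Exactly tight information-theoretic generalization bounds via binary Jensen–Shannon divergence. *ICML*, PMLR 267:14040–14060, 2025.

[9] B. Rodríguez-Gálvez, G. Bassi, R. Thobaben, and M. Skoglund. Tighter expected generalization error bounds via Wasserstein distance. *NeurIPS*, 2021. arXiv:2101.09315.

[10] M. H. Momeni Hamaneh, M. M. Mojahedian, and M. H. Yassaee. Generalization bounds via vector-valued $L_p$ correlation $V_\alpha$. arXiv:2610.29425, 2026.

[11] F. Topsøe. Some inequalities for information divergence and related measures of discrimination. *IEEE Transactions on Information Theory* 46(4):1602–1609, 2000.

[12] D. J. Foster and A. Krishnamurthy. Efficient first-order contextual bandits: Prediction, allocation, and triangular discrimination. *NeurIPS*, 2021. arXiv:2107.02237.

[13] K. Wang, N. Kallus, and W. Sun. The central role of the loss function in reinforcement learning. arXiv:2409.12799, 2024.

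[14] Z. Wang and Y. Mao. Generalization bounds via conditional $f$-information. *NeurIPS*, 2024. arXiv:2410.22887.

[15] H. Yueksel. An accuracy–information tradeoff for loss-difference conditional mutual information. arXiv:2610.09206, 2026.

---

**Appendix organization.** Appendix A contains the proofs for Section 3. Appendices B and C treat active learning and bandits. Round indices are omitted whenever a single round is fixed.

## A Proofs for the general SCMI bounds

### A.1 Proof of Lemma 1

By (A1), $U$ is independent of $(H,\widetilde Z)$. Given $H$ and $U=u$, the pair $(Z,Z')$ is the row or its reversal, so by (A3) it has law $P(\cdot\mid H)$. By (A2), therefore,

$$
\mathrm{Law}(Z,Z',W\mid H,U=u)=P(dz,dz'\mid H)\,\kappa(dw\mid H,z).
\tag{10}
$$

The right side does not involve $u$, so $U$ is independent of $(H,Z,Z',W)$.

Since $L^+=L'$ when $\varepsilon=1$, we have $(1+\varepsilon)g(L')=(1+\varepsilon)g(L^+)$. The left side has mean $\mathbb E[g(L')]$ by independence. The right side has mean $\mathbb E[(1+M)g(L^+)]$ by conditioning on $(G,L^+)$. Applying this first to $|g|$ settles integrability. The second identity follows in the same way from $(1-\varepsilon)g(L)=(1-\varepsilon)g(L^+)$. ∎

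### A.2 Proof of Theorem 1

By (4) and $\mathbb E[M]=0$,

$$
d=2\,\mathbb E[ML^+]=\mathbb E[M(2L^+-1)].
$$

Let $N=\mathbb E[\varepsilon\mid G,W]$. As $L^+$ is a function of $(G,W)$, we have $M=\mathbb E[N\mid G,L^+]$. By (2),

$$
\tfrac12d^2\le\phi(d)\le\mathbb E\bigl[\phi\bigl(M(2L^+-1)\bigr)\bigr]\le\mathbb E[\phi(M)]\le\mathbb E[\phi(N)].
\tag{11}
$$

The second and fourth steps are Jensen's inequality, and the third uses $|2L^+-1|\le1$. By (3), the last two terms are $I(L^+;U\mid G)$ and $I(W;U\mid G)$, which proves (5). Taking square roots, averaging over $t$, and using concavity of the square root gives (6). ∎

### A.3 Proof of Theorem 2

By (4), the inequality $2mx\le\lambda x^2+m^2/\lambda$, and (2)–(3),

$$
d=2\,\mathbb E[ML^+]\le\lambda\,\mathbb E[(L^+)^2]+\frac{\mathbb E[M^2]}{\lambda}
\le\lambda\,\mathbb E[(L^+)^2]+\frac2\lambda I(L^+;U\mid G).
$$

Average over the rounds. The left side becomes $R_n^{\rm ho}-R_n^{\rm tr}$, and the first term on the right is at most $\lambda BR_n^{\rm ho}$. ∎

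### A.4 Proof of Proposition 1

We modify the example in [5, Appendix L.2] so that the candidates always differ. At each round, draw fresh independent bits $S,U\sim\mathrm{Bernoulli}(1/2)$ and $\xi\sim\mathrm{Bernoulli}((1-\delta)/2)$. With $\oplus$ denoting addition modulo two, set

$$
\widetilde Z=(S,1-S),\qquad W=Z\oplus\xi,\qquad \ell(w,z)=\mathbf 1\{w\ne z\}.
$$

Conditions (A1)–(A3) hold. We have $L=\xi$ and $L'=1-\xi$, so $d=\delta$. Also $L^+=U\oplus\xi$, so $M=\delta(2L^+-1)$, and (3) gives $I(L^+;U\mid G)=\phi(\delta)$. Given $G$, the variables $L^+$ and $W=S\oplus L^+$ determine each other, so the two information terms agree. ∎

## B Active learning: proof of Theorem 3

The final predictor is generated from $H_{t-1}$, $Z_t$ and fresh randomness. Hence (A1)–(A3) hold at round $t$ with $W_n$ as the state. The quantity $p_{\min}F_t(z)$ is a $[0,1]$-valued function of $(H_{t-1},W_n,z)$, and we take it as the score.

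By (10) with $P=\nu\otimes\nu$, the conditional law of $Z_t'$ given $(H_{t-1},W_n)$ is $\nu$. Integrating over $v$ cancels the importance weight, and integrating over $(x,y)$ then gives $\mathbb E[F_t(Z_t')]=\mathbb E[R(W_n)]$. Thus

$$
\mathrm{Err}_n^{\rm seq}=p_{\min}\bigl(\mathbb E[R(W_n)]-L_n^{\rm IW}\bigr).
$$

Scaling a variable by $p_{\min}>0$ does not change its information term, so (6) proves the claim. ∎

## C Bandits: proof of Theorem 4

### C.1 One round

Fix $t$, and put $D=\mathbb E[\Delta(\rho_t)]=\mathbb E[\Delta(\bar A_t)]$ and $\lambda=\alpha_t\Delta_{\min}/4$. For $s\le t$, conditions (A1)–(A3) hold with history $(H_{s-1},\pi_s)$ and state $\bar A_t$, because $\bar A_t$ is generated from $H_s$ and fresh randomness. Take the score $g_s$. Since $|g_s|\le1/\alpha_t$ and $\Delta_{\min}\le1$, we have $\lambda|L^+|\le1/4$.

By (10) and the conditional independence of the two candidates, $Z_s'$ is a fresh draw under $\pi_s$ given $(H_{s-1},\pi_s,\bar A_t)$. For such a draw, $g_s(a;Z_s')$ has mean $\Delta(a)$. It vanishes when $a=a^\star$. Otherwise its second moment is at most

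$$
\frac1{\pi_s(a^\star)}+\frac1{\pi_s(a)}\le\frac2{\alpha_t}\le\frac{\Delta(a)}{2\lambda}.
$$

Therefore $\mathbb E[L']=D$ and $\lambda\,\mathbb E[(L')^2]\le D/2$. Applying (4) to $x$ and to $x^2$ gives

$$
\begin{aligned}
\frac D2-\mathbb E[L]
&\le\mathbb E\bigl[L'-L-\lambda(L')^2\bigr]\\
&=\mathbb E\bigl[ML^+(2-\lambda L^+)-\lambda(L^+)^2\bigr]\\
&\le\mathbb E\bigl[\tfrac94|M|\,|L^+|-\lambda(L^+)^2\bigr]\\
&\le\frac{81}{64\lambda}\,\mathbb E[M^2]
\le\frac{81}{32\lambda}\,I(L^+;U_s\mid G_{s-1}).
\end{aligned}
\tag{12}
$$

The last line uses $ax-\lambda x^2\le a^2/(4\lambda)$ and then (2)–(3).

### C.2 Averaging over rounds

The training scores satisfy

$$
\frac1t\sum_{s=1}^t g_s(\bar A_t;Z_s)
=\widehat r_t(a^\star)-\widehat r_t(\bar A_t)
=\frac1{\gamma_t}\log\frac{\rho_t(a^\star)}{\rho_t(\bar A_t)}
\le\frac1{\gamma_t}\log\frac1{\rho_t(\bar A_t)}.
$$

Given $H_t$, the last logarithm has mean equal to the entropy of $\rho_t$, which is at most $\log K$. Averaging (12) over $s$ and doubling yields

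$$
D\le\frac{2\log K}{\gamma_t}+\frac{81\,\mathcal I_t}{4t\alpha_t\Delta_{\min}}.
$$

Since $0\le\Delta(a)\le1$, we have $\Delta(\widetilde\rho_t)\le\Delta(\rho_t)+K\alpha_{t+1}$. As $81/4<21$, the first inequality in (8) follows.

Let $\mathrm{Ent}$ denote Shannon entropy. The last step of (11) holds for any score, so the $s$-th term of $\mathcal I_t$ is at most

$$
\begin{aligned}
I(\bar A_t;U_s\mid G_{s-1})
&=\mathrm{Ent}(\bar A_t\mid G_{s-1})-\mathrm{Ent}(\bar A_t\mid G_{s-1},U_s)\\
&\le\mathrm{Ent}(\bar A_t\mid H_{s-1})-\mathrm{Ent}(\bar A_t\mid H_s).
\end{aligned}
$$

Here $G_{s-1}$ contains $H_{s-1}$, and (A2) gives $\mathrm{Law}(\bar A_t\mid G_{s-1},U_s)=\mathrm{Law}(\bar A_t\mid H_s)$. The sum telescopes, so $\mathcal I_t\le\log K$.

### C.3 Cumulative regret

Put $x_t=\sqrt{cK\log K/(t\Delta_{\min})}$, so that $K\alpha_t=\min\{1,x_t\}$. If $x_t\ge1$, then $\Delta(\widetilde\rho_t)\le1\le x_t$. If $x_t<1$, each of the three terms in the regret bound (8) is at most $x_t$, because $\alpha_{t+1}\le\alpha_t$, $\mathcal I_t\le\log K$ and $c\ge21$. In both cases $\mathbb E[\Delta(\widetilde\rho_t)]\le3x_t$. Summing with $\sum_{t\le T}t^{-1/2}\le2\sqrt T$ gives (9). ∎
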